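# SHARP RESIDUAL BOUNDS FOR THE BEST OF SEVERAL CONSECUTIVE LANCZOS STEPS FOR LINEAR SYSTEMS WITH SYMMETRIC NONDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos method is considered, in exact arithmetic, for a linear system with a symmetric nonsingular matrix. Knizhnerman proved that the smaller of the residual norms at steps $m-1$ and $m$ is at most $\sqrt2\,\beta_m/d$ times the MINRES residual norm at step $m-1$, where $\beta_m$ is a Lanczos coefficient and $d$ is the distance from zero to the spectrum. We extend this theorem to any even number of consecutive steps. When all the steps made so far are admitted, the factor becomes $\sqrt{\pi\beta/d}$ with $\beta=\max_{j\le m}\beta_j$, and $\pi$ is best possible. For matrices with condition number at most $\kappa>1$, and more generally for spectra in two intervals of equal length separated by zero, we determine the exact step-independent factor for every even number of steps and for the whole history. The latter factor is $\sqrt{\pi\kappa/2+O(1)}$. Extremal matrices are constructed explicitly.

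**Key words.** Lanczos method, MINRES, symmetric nondefinite matrix, sharp residual bounds, condition number

**AMS subject classifications.** 65F10

## 1. Introduction: the problem and its background

### 1.1. The problem

Let $A$ be a real symmetric nonsingular $n\times n$ matrix, and let $\|b\|=1$. At step $m$, the Lanczos method for $Au=b$ takes the vector from $\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$ whose residual $r_m$ is orthogonal to this subspace. MINRES [12] takes the vector from the same subspace whose residual $r_m^{\rm MR}$ has the least norm.

If $A$ is nondefinite, a single Lanczos approximant may be arbitrarily bad or may fail to exist. One therefore inspects the last $k$ steps and keeps the best of them. We ask how much can then be lost in comparison with MINRES, and how this loss decreases as $k$ grows.

### 1.2. Notation

Let $N$ be the dimension of the largest Krylov subspace of the pair $(A,b)$. We always assume that $1\le m\le N-1$. The orthonormal Lanczos vectors $q_1=b,q_2,\dots,q_N$ satisfy

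$$Aq_j=\beta_{j-1}q_{j-1}+\alpha_jq_j+\beta_jq_{j+1},\qquad \beta_0=\beta_N=0,\quad \beta_1,\dots,\beta_{N-1}>0 .$$

We have $q_{j+1}=p_j(A)b$ for the orthonormal polynomials given by $p_0=1$ and

$$\lambda p_{j-1}(\lambda)=\beta_{j-1}p_{j-2}(\lambda)+\alpha_jp_{j-1}(\lambda)+\beta_jp_j(\lambda),\qquad 1\le j\le N-1. \tag{1.1}$$

Put $d=1/\|A^{-1}\|$, $r_0=r_0^{\rm MR}=b$, and $\|r_j\|=+\infty$ if the $j$th approximant does not exist. With $w_j=p_j(0)^2$ and $K_j=w_0+\dots+w_j$, the well-known identities

$$\|r_j\|^{-2}=w_j,\qquad \|r_j^{\rm MR}\|^{-2}=K_j,\qquad 0\le j\le N-1, \tag{1.2}$$

hold; see [3, Theorem 2.2] or [11, (2.2) and (2.8)]. The quantities to be estimated are

$$\rho_{m,k}=\min_{\max(0,\,m-k+1)\le j\le m}\|r_j\|,\qquad \rho_{m,\infty}=\min_{0\le j\le m}\|r_j\| .$$

They are finite for $k\ge2$, since by (1.1) two consecutive values $p_j(0)$ cannot both vanish.

### 1.3. What is known without symmetry

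Identities of the form (1.2) also connect FOM and GMRES; see [5] and [13, Section 6.5]. They give

$$\rho_{m,\infty}\le\sqrt{m+1}\,\|r_m^{\rm MR}\|, \tag{1.3}$$

and Chen and Meurant [3] showed that this factor is attained for general matrices. The factor grows with $m$, and all the steps have to be inspected.

### 1.4. Earlier results in the symmetric case

Every-other-step estimates were obtained in [7] for computer arithmetic and in [10] in an asymptotic form. Our starting point is the following recent result.

**THEOREM 1.1** (Knizhnerman [11, Theorem 2.1]). *For $2\le m\le N-1$,*

$$\rho_{m,2}\le\frac{\sqrt2\,\beta_m}{d}\,\|r_{m-1}^{\rm MR}\| . \tag{1.4}$$

In terms of $\kappa=\|A\|/d$, this yields the factor $\sqrt2\,\kappa$. The same paper asks how far (1.4) can be lowered. It proves that the exponent of $d$ cannot be less than $1/2$, even for even spectral measures, and leaves the range from $1/2$ to $1$ open.

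Another estimate follows from standard facts; related reasoning appears in [2, Appendix A]. Let $\kappa>1$, let $k\le m$ be even, and put $\xi=\operatorname{artanh}(1/\kappa)$. Applying a Chebyshev polynomial in $A^2$ to $r_{m-k}^{\rm MR}$ gives $\|r_m^{\rm MR}\|\le\|r_{m-k}^{\rm MR}\|/\cosh k\xi$. By (1.2),

$$\rho_{m,k}^2\le k\coth^2(k\xi)\,\|r_m^{\rm MR}\|^2 . \tag{1.5}$$

For large $\kappa$, the least value of this constant over $k$ is about $1.716\,\kappa$. For positive definite matrices, optimal single-step comparison factors were recently found by Chen and Persson [4]. Their theorems do not cover the nondefinite case.

In Section 2 we prove two theorems. The first contains (1.4) as the case $k=2$ and lowers the factor to $\sqrt{\pi\beta/d}$ for the whole history. The second is stated in terms of two intervals of equal length containing the spectrum. Section 3 shows that its constants are exact. In particular, the true constant for the whole history is $\pi\kappa/2+O(1)$, so (1.5) has the right order but is not sharp. We also settle the question of the exponent of $d$: it is $1$ for two steps and $1/2$ for the whole history.

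## 2. Upper residual bounds

The proof of (1.4) in [11] estimates $\|A\nu_{m-1}\|$ from below, where

$$\nu_j=\sum_{i=0}^{j}p_i(0)\,q_{i+1},\qquad 0\le j\le N-1 .$$

We use linear combinations of several such vectors. They are multiples of the MINRES residuals, and the orthogonality in the next lemma is a form of the classical conjugacy of these residuals.

**LEMMA 2.1.** *(i) If $|i-j|\ge2$, then $\nu_i^TA\nu_j=\nu_i^TA^2\nu_j=0$.*

*(ii) If $j\le N-2$, then $\|A\nu_j\|^2=\beta_{j+1}^2(w_j+w_{j+1})$.*

*(iii) Let $0\le 2t\le j\le N-1$. Put $W_i=w_{j-2i}+w_{j-2i-1}$ for $0\le i<t$ and $W_t=K_{j-2t}$, so that $\sum_iW_i=K_j$. Then, for real $c_0,\dots,c_t$,*

$$\Big\|\sum_{i=0}^tc_i\nu_{j-2i}\Big\|^2=\sum_{i=0}^tW_i\,(c_0+\dots+c_i)^2 .$$

*Proof.* By (1.1) at $\lambda=0$, the coefficients of $q_1,\dots,q_j$ in $A\nu_j$ vanish. For $j\le N-2$, the remaining terms are

$$A\nu_j=\beta_{j+1}\big(p_j(0)q_{j+2}-p_{j+1}(0)q_{j+1}\big),$$

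which gives (ii). For $i\le j-2$, both $\nu_i$ and $A\nu_i$ lie in $\operatorname{span}\{q_1,\dots,q_j\}$, which gives (i). Finally, if $w_a$ is one of the summands of $W_i$, then the coefficient of $q_{a+1}$ in the linear combination is $p_a(0)(c_0+\dots+c_i)$. This gives (iii). ☐

### 2.1. Bounds in terms of the Lanczos coefficients

**THEOREM 2.2.** *(a) Let $k=2l\ge2$ and $m\ge k-1$. Then*

$$\rho_{m,k}^2\le\Bigg(k-2+\frac{2}{d^2\sum_{i=0}^{l-1}\beta_{m-2i}^{-2}}\Bigg)\|r_{m-1}^{\rm MR}\|^2 . \tag{2.1}$$

*(b) Suppose in addition that $\beta_m,\beta_{m-2},\dots,\beta_{m-k+2}\le\beta$, that $d<2\beta$, and that $\psi=\arcsin\frac d{2\beta}$ satisfies $(k-1)\psi\le\pi/2$. Then*

$$\rho_{m,k}^2\le(k-1+\cot\psi\cot k\psi)\,\|r_{m-1}^{\rm MR}\|^2 . \tag{2.2}$$

*(c) For every $m$, with $\beta=\max_{1\le j\le m}\beta_j$,*

$$\rho_{m,\infty}\le\sqrt{\frac{\pi\beta}{d}}\;\|r_{m-1}^{\rm MR}\| . \tag{2.3}$$

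For $k=2$, inequality (2.1) is exactly (1.4).

*Proof.* Put $Y=\rho_{m,k}^{-2}$, so that $w_j\le Y$ for $m-k+1\le j\le m$. Take $c_0,\dots,c_{l-1}\ge0$ and set

$$g_i=c_0+\dots+c_i,\qquad x=\sum_{i=0}^{l-1}c_i\nu_{m-1-2i}.$$

By Lemma 2.1(i) and (ii),

$$d^2\|x\|^2\le\|Ax\|^2\le2Y\sum_{i=0}^{l-1}\beta_{m-2i}^2c_i^2 .$$

Apply Lemma 2.1(iii) with $j=m-1$ and $t=l-1$. For $i\le l-2$ we have $W_i\le2Y$ and $0\le g_i\le g_{l-1}$. Hence

$$\|x\|^2=K_{m-1}g_{l-1}^2-\sum_{i=0}^{l-2}W_i(g_{l-1}^2-g_i^2)\ge K_{m-1}g_{l-1}^2-2Y\sum_{i=0}^{l-2}(g_{l-1}^2-g_i^2).$$

Together these inequalities give

$$\Big(\frac{K_{m-1}}Y-k+2\Big)g_{l-1}^2+2\sum_{i=0}^{l-2}g_i^2\le\frac2{d^2}\sum_{i=0}^{l-1}\beta_{m-2i}^2c_i^2 . \tag{2.4}$$

By (1.2), $K_{m-1}/Y=\rho_{m,k}^2/\|r_{m-1}^{\rm MR}\|^2$.

(a) Choose $c_i=\beta_{m-2i}^{-2}$. The sum on the right of (2.4) then equals $g_{l-1}$. Dropping the sum on the left and dividing by $g_{l-1}^2$, we obtain (2.1).

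(b) We use a sine sequence, as in the discrete Wirtinger inequalities [6]. Let

$$c_i=2\sin\psi\cos(2i+1)\psi\ge0,\qquad\text{so that}\qquad g_i=\sin(2i+2)\psi .$$

Since $c_i-c_{i+1}=4g_i\sin^2\psi$, summation by parts gives

$$\sum_{i=0}^{l-1}c_i^2=g_{l-1}c_{l-1}+4\sin^2\psi\sum_{i=0}^{l-2}g_i^2 .$$

Replace each $\beta_{m-2i}$ in (2.4) by $\beta$ and use $2\beta^2/d^2=1/(2\sin^2\psi)$. The sums of $g_i^2$ cancel. Moreover, $g_{l-1}=\sin k\psi>0$ because $0<k\psi\le\pi/2+\psi<\pi$. Therefore

$$\frac{K_{m-1}}Y\le k-2+\frac{\cos(k-1)\psi}{\sin\psi\,\sin k\psi}=k-1+\cot\psi\cot k\psi .$$

(c) If $d\ge2\beta$, then (2.1) with $k=2$ suffices, since $2\beta^2/d^2\le\beta/d$.

Otherwise, define $\psi$ as in (b) and take the even $k\ge2$ with $(k-1)\psi\le\pi/2<(k+1)\psi$. Then $\delta=\pi/2-k\psi$ lies in $[-\psi,\psi)$. We have

$$\cot\psi\cot k\psi=\frac{\tan\delta}{\tan\psi}\le1+\frac\delta\psi,$$

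because the fraction in the middle is less than $1$ for $\delta\ge0$ and negative for $\delta<0$. So the constant in (2.2) is at most

$$k+\frac\delta\psi=\frac\pi{2\psi}\le\frac{\pi}{2\sin\psi}=\frac{\pi\beta}d .$$

As $\rho_{m,\infty}\le\rho_{m,k}$, this proves (2.3) for $m\ge k-1$. For $m<k-1$, we use $K_{m-1}\le m\rho_{m,\infty}^{-2}$ and $m<\pi/(2\psi)$. ☐

### 2.2. Bounds in terms of the spectrum

Let

$$E=[a_1,a_2]\cup[a_3,a_4],\qquad a_1<a_2<0<a_3<a_4,\qquad a_2-a_1=a_4-a_3, \tag{2.5}$$

and define

$$\kappa=\sqrt{\frac{a_1a_4}{a_2a_3}}>1,\qquad\theta=\arctan\frac1\kappa\in\Big(0,\frac\pi4\Big).$$

Every symmetric matrix with condition number at most $\kappa$ is covered by the choice $E=[-\kappa d,-d]\cup[d,\kappa d]$. With $s=a_1+a_4=a_2+a_3$, we have

$$E=\{\lambda\in\mathbb R:\ -a_2a_3\le\lambda(\lambda-s)\le-a_1a_4\}. \tag{2.6}$$

Denote by $k_*\ge2$ the largest even integer with $k_*\theta<\pi/2$. For even $k$ with $2\le k\le k_*$, put

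$$C_k=k+2\cot2\theta\cot k\theta=k+(\kappa-\kappa^{-1})\cot k\theta .$$

**THEOREM 2.3.** *Let the spectrum of $A$ lie in the set (2.5). For even $k$ with $2\le k\le k_*$ and for every $m$,*

$$\rho_{m,k}^2\le(C_k-1)\,\|r_{m-1}^{\rm MR}\|^2,\qquad \rho_{m,k}^2\le C_k\,\|r_m^{\rm MR}\|^2 . \tag{2.7}$$

*Moreover, $\frac\pi{2\theta}-2<C_{k_*}\le\frac\pi{2\theta}$. In particular,*

$$\rho_{m,\infty}\le\rho_{m,k_*}\le\Big(\frac\pi2\sqrt{\kappa^2+1}\Big)^{1/2}\|r_m^{\rm MR}\| . \tag{2.8}$$

*Proof.* Let $k=2l$ and $Y=\rho_{m,k}^{-2}$. It is enough to prove that $K_{m-1}\le(C_k-1)Y$, since then $K_m=K_{m-1}+w_m\le C_kY$. For $m<k$ this follows from $K_{m-1}\le mY$. Assume now that $m\ge k$.

We compare two combinations that differ only in signs,

$$x=\sum_{i=0}^lc_i\nu_{m-2i},\qquad y=\sum_{i=0}^l(-1)^ic_i\nu_{m-2i}.$$

Such a comparison underlies Wielandt's inequality [9, Section 7.4]; compare also the sign patterns in Bauer's work on optimal scaling [1]. Let $P=A(A-sI)$. By Lemma 2.1(i), $x^TPx=y^TPy$. By (2.6), $P$ is positive definite with condition number at most $\kappa^2=\cot^2\theta$. Hence

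$$\|x\|^2\sin^2\theta\le\|y\|^2\cos^2\theta .$$

Lemma 2.1(iii), with $j=m$ and $t=l$, turns this into

$$\sum_{i=0}^lW_i\Delta_i\le0,\qquad \Delta_i=g_i^2\sin^2\theta-h_i^2\cos^2\theta, \tag{2.9}$$

where $g_i=\sum_{a\le i}c_a$ and $h_i=\sum_{a\le i}(-1)^ac_a$. Choose

$$c_0=1,\qquad c_i=2\cos2i\theta\quad(1\le i\le l-1),\qquad c_l=\frac{\cos(k-2)\theta}{\cos2\theta}.$$

For $0\le i\le l-1$, induction gives

$$g_i\sin\theta=\sin(2i+1)\theta,\qquad h_i\cos\theta=(-1)^i\cos(2i+1)\theta,$$

so that $\Delta_i=-\cos(4i+2)\theta$. For the last index,

$$\begin{aligned}
\Delta_l&=\big(\sin(k-1)\theta+c_l\sin\theta\big)^2-\big(\cos(k-1)\theta-c_l\cos\theta\big)^2\\
&=\Delta_{l-1}+2c_l\cos(k-2)\theta-c_l^2\cos2\theta\\
&=\Delta_{l-1}+\frac{\cos^2(k-2)\theta}{\cos2\theta}=\frac{\sin^2k\theta}{\cos2\theta}.
\end{aligned}$$

The last equality uses $2\cos(2k-2)\theta\cos2\theta=\cos2k\theta+\cos(2k-4)\theta$. Since $(2k-2)\theta<\pi$, we conclude that

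$$\Delta_0\le\Delta_1\le\dots\le\Delta_l,\qquad\Delta_0<0<\Delta_l .$$

As $\sum_iW_i=K_m$, inequality (2.9) reads $K_m\Delta_l\le\sum_{i<l}W_i(\Delta_l-\Delta_i)$. Subtracting $w_m\Delta_l$, we obtain

$$K_{m-1}\Delta_l\le-w_m\Delta_0+w_{m-1}(\Delta_l-\Delta_0)+\sum_{i=1}^{l-1}(w_{m-2i}+w_{m-2i-1})(\Delta_l-\Delta_i).$$

Only $w_{m-k+1},\dots,w_m$ occur on the right, all with nonnegative coefficients. Replacing them by $Y$ gives

$$\frac{K_{m-1}}Y\le k-1+\frac2{\Delta_l}\sum_{i=0}^{l-1}\cos(4i+2)\theta=k-1+\frac{\cos2\theta}{\sin^2k\theta}\cdot\frac{\sin2k\theta}{\sin2\theta}=C_k-1 .$$

This proves (2.7).

Finally, $\delta=\pi/2-k_*\theta$ lies in $(0,2\theta]$. By the convexity of the tangent,

$$0<\cot2\theta\cot k_*\theta=\frac{\tan\delta}{\tan2\theta}\le\frac\delta{2\theta}\le1 . \tag{2.10}$$

Thus $\frac\pi{2\theta}-2\le k_*<C_{k_*}\le k_*+\frac\delta\theta=\frac\pi{2\theta}$. Inequality (2.8) follows because $1/\theta\le1/\sin\theta=\sqrt{\kappa^2+1}$. ☐

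**REMARK 2.4.** For $k=2$, the first inequality in (2.7) is

$$\min(\|r_{m-1}\|,\|r_m\|)\le\sqrt{\frac{\kappa^2+\kappa^{-2}}2}\;\|r_{m-1}^{\rm MR}\| .$$

For large $\kappa$, this factor is about half of the factor $\sqrt2\,\kappa$ supplied by (1.4). The second inequality for $k=2$ coincides with (1.5), so in that one case our contribution is only the proof of sharpness. As an illustration, let $\kappa=1000$. Then $\sqrt2\,\kappa\approx1414$, whereas $\sqrt{C_k}\approx707,\ 224,\ 72,\ 40$ for $k=2,\ 20,\ 200$, and $k_*=1570$, respectively.

## 3. Lower residual bounds

We now construct matrices for which the estimates (2.2) and (2.7) become equalities. Prescribing the residual norms through a bidiagonal factorization is an idea that goes back to Hestenes and Stiefel [8]. Here the spectrum has to be controlled at the same time. We achieve this by letting the pivots alternate between two values, which produces a relation familiar from the theory of two-cyclic matrices [14].

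Let positive weights $\omega_0,\dots,\omega_{n-1}$ and nonzero real numbers $\tau_0,\dots,\tau_{n-1}$ be given. For $0\le j\le n-2$, put

$$\gamma_j=\frac{\omega_{j+1}}{\omega_j+\omega_{j+1}},\qquad x_j=\sqrt{\gamma_j}\,e_{j+1}-\sqrt{1-\gamma_j}\,e_{j+2},$$

where $e_1,\dots,e_n$ are the canonical unit vectors. Put also $\gamma_{n-1}=1$ and $x_{n-1}=e_n$. With $X=[x_0\ \cdots\ x_{n-1}]$ and $D=\operatorname{diag}(\tau_0,\dots,\tau_{n-1})$, define

$$A=XDX^T,\qquad b=e_1,\qquad G=I-X^TX . \tag{3.1}$$

The matrices $X$ and $A$ are nonsingular. The matrix $G$ is symmetric tridiagonal with zero diagonal, and its squared off-diagonal entries are $(1-\gamma_j)\gamma_{j+1}$, $0\le j\le n-2$. The spectrum of $G$ is symmetric about zero. Since $I-G$ is positive definite, it lies in $(-1,1)$.

**LEMMA 3.1.** *For the pair (3.1), we have $N=n$, $w_j=\omega_j/\omega_0$ for $j\le n-1$, and $\beta_{j+1}=|\tau_j|\sqrt{\gamma_j(1-\gamma_j)}$ for $j\le n-2$. If the $\tau_j$ alternate between two values $\tau_+$ and $\tau_-$, and $s=\tau_++\tau_-$, then $A(A-sI)$ is similar to $-\tau_+\tau_-(I-G^2)$.*

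*Proof.* The matrix $A$ is tridiagonal with nonzero off-diagonal entries $-\tau_j\sqrt{\gamma_j(1-\gamma_j)}$. Hence $N=n$, $q_j=\pm e_j$, and the $\beta_j$ are as stated.

The vector $z=(\sqrt{\omega_0},\dots,\sqrt{\omega_{n-1}})^T$ is orthogonal to $x_0,\dots,x_{n-2}$. So $Az$ is a multiple of $e_n$. This means that the coordinates of $z$ in the Lanczos basis satisfy (1.1) at $\lambda=0$. They are therefore equal to $\sqrt{\omega_0}\,p_j(0)$, whence $w_j=\omega_j/\omega_0$.

Let $M=X^{-1}AX=D(I-G)$. For alternating $\tau_j$, we have $GD=(sI-D)G$ and $D(sI-D)=\tau_+\tau_-I$. Consequently,

$$M^2=D^2-D^2G-D(sI-D)G+D(sI-D)G^2=sM-\tau_+\tau_-(I-G^2).\qquad ☐$$

**LEMMA 3.2.** *Let $k\ge2$ be even, let $0<\chi<\pi/(2k)$, and let $\eta\in\{1,2\}$. Take $n=\eta+k$ and the weights*

$$(\underbrace{\omega,\dots,\omega}_{\eta},\underbrace{1,\dots,1}_{k}),\qquad\omega=\cot\eta\chi\,\cot k\chi .$$

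*Then the least eigenvalue of $I-G^2$ equals $\sin^2\chi$. If $\eta=2$, then all the eigenvalues of $I-G^2$ lie in $[\sin^2\chi,\cos^2\chi]$.*

*Proof.* Put $\zeta=\omega/(1+\omega)$. For $\eta=1$, the squared off-diagonal entries of $G$ are

$$\frac\zeta2,\ \underbrace{\frac14,\dots,\frac14}_{k-2},\ \frac12 .$$

For $\eta=2$, the same list is preceded by $(1-\zeta)/2$. In both cases, the trailing principal submatrix of order $j\le k$ has the characteristic polynomial $2^{1-j}T_j$, where $T_j$ is the Chebyshev polynomial.

Let $f_\eta(\sigma)=\det(\sigma I-G)$. Expansion along the first row gives

$$f_1(\sigma)=2^{1-k}\big(\sigma T_k(\sigma)-\zeta T_{k-1}(\sigma)\big),\qquad f_2(\sigma)=\sigma f_1(\sigma)-2^{-k}(1-\zeta)T_k(\sigma).$$

Substituting $\sigma=\cos\varphi$, we find in both cases that

$$2^{k+\eta-2}(1+\omega)f_\eta(\cos\varphi)=F(\varphi):=\cos\eta\varphi\cos k\varphi-\omega\sin\eta\varphi\sin k\varphi .$$

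On $[0,\chi]$ the two cosines are positive, and $\omega\tan\eta\varphi\tan k\varphi$ increases strictly from $0$ to $1$. So $F>0$ on $[0,\chi)$ and $F(\chi)=0$. Thus the largest eigenvalue of $G$ is $\cos\chi$. By the symmetry of the spectrum, this proves the first assertion.

For $\eta=2$ and even $k$, we have $F(\pi/2-\varphi)=(-1)^{k/2+1}F(\varphi)$. Hence $F$ has no zero in $(\pi/2-\chi,\pi/2]$, and $G$ has no eigenvalue in $[0,\sin\chi)$. By symmetry, it has none in $(-\sin\chi,\sin\chi)$. This proves the second assertion. ☐

**THEOREM 3.3.** *Let $E$ be any set of the form (2.5), and let $k$ be even with $2\le k\le k_*$.*

*(a) There exist a symmetric nondefinite matrix of order $k+2$ with spectrum in $E$ and a vector $b$ for which both inequalities (2.7) are equalities at $m=k+1$.*

*(b) For every fixed $m\ge k+1$, neither constant in (2.7) can be decreased in the class of symmetric matrices with spectrum in $E$.*

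*(c) For $k=k_*$, assertions (a) and (b) remain true when $\rho_{m,k}$ is replaced by $\rho_{m,\infty}$.*

*Proof.* (a) Take the weights of Lemma 3.2 with $\eta=2$ and $\chi=\theta$. Let the $\tau_j$ alternate between the two roots of

$$\tau^2-s\tau+\frac{a_2a_3}{\sin^2\theta}=0,\qquad s=a_2+a_3 .$$

These roots are real and have opposite signs, so the matrix (3.1) is nondefinite. By Lemmas 3.1 and 3.2, the eigenvalues of $A(A-sI)$ lie between $-a_2a_3$ and $-a_2a_3\cot^2\theta=-a_1a_4$. By (2.6), the spectrum of $A$ lies in $E$.

For $m=k+1$, the last $k$ weights are equal to $1$. Lemma 3.1 and (1.2) give

$$\frac{\rho_{m,k}^2}{\|r_{m-1}^{\rm MR}\|^2}=2\omega+k-1=C_k-1,\qquad\frac{\rho_{m,k}^2}{\|r_m^{\rm MR}\|^2}=2\omega+k=C_k . \tag{3.2}$$

(b) Let $m=k+1+t$ with $t\ge1$. Move all four endpoints of $E$ into their intervals by the same small amount. The new set $E'$ has the form (2.5) and lies in the interior of $E$. Its angle $\theta'>\theta$ is as close to $\theta$ as we wish, so we may assume that $k\theta'<\pi/2$. Let $A'$ be the matrix from (a) for $E'$.

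Put the $t$ weights $\varepsilon^t,\varepsilon^{t-1},\dots,\varepsilon$ in front of the weights of $A'$. Put $t$ copies of an interior point $\tau$ of $E$ in front of its numbers $\tau_j$. As $\varepsilon\to0$, we have $\gamma_j\to1$ for $j<t$, while the other $\gamma_j$ do not depend on $\varepsilon$. So the matrix (3.1) tends to $\tau I_t\oplus A'$, and its spectrum lies in $E$ for small $\varepsilon$.

The last $k$ weights still equal $1$, and the sums of the weights have only increased. Thus the two ratios in (3.2) are at least $C_k(\theta')-1$ and $C_k(\theta')$, respectively. It remains to let $\theta'\to\theta$.

(c) For $k=k_*$, inequality (2.10) gives $\omega\le1$. The corresponding weight for $\theta'$ is smaller still. Hence, for $\varepsilon\le1$, no weight in the above examples exceeds $1$, and $\rho_{m,\infty}=\rho_{m,k}$ in all of them. ☐

Part (c) shows that inspecting more than $k_*$ steps brings no gain in the worst case. The exact constant for the whole history is $C_{k_*}=\pi\kappa/2+O(1)$.

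**THEOREM 3.4.** *(a) Let $0<d<2\beta$ and $\psi=\arcsin\frac d{2\beta}$, and let $k\ge2$ be even with $k\psi<\pi/2$. There exist a symmetric nondefinite matrix $A$ of order $k+1$ and a vector $b$ such that $\|A^{-1}\|=1/d$, $\beta_2=\dots=\beta_k=\beta$, and (2.2) is an equality at $m=k$.*

*(b) The number $\pi$ in (2.3) cannot be replaced by a smaller one.*

*(c) Let $0\le\epsilon<1$. There is no constant $c$ such that $\rho_{m,2}\le c\,\beta_md^{-\epsilon}\|r_{m-1}^{\rm MR}\|$ holds for all pairs $(A,b)$ with $\|A\|\le\sqrt3$ and an even spectral measure.*

*Proof.* (a) Take the weights of Lemma 3.2 with $\eta=1$ and $\chi=\psi$, and let $\tau_j=(-1)^j2\beta$. By Lemmas 3.1 and 3.2, the least eigenvalue of $A^2$ is $4\beta^2\sin^2\psi=d^2$, and $\beta_2=\dots=\beta_k=\beta$. Moreover,

$$\frac{\rho_{k,k}^2}{\|r_{k-1}^{\rm MR}\|^2}=\omega+k-1=k-1+\cot\psi\cot k\psi .$$

(b) In (a), take $\psi=\pi/(2k+2)$. Then $\omega=1$, so $\beta_1=\beta$ and $\rho_{k,\infty}=\rho_{k,k}$. Therefore

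$$\frac d\beta\cdot\frac{\rho_{k,\infty}^2}{\|r_{k-1}^{\rm MR}\|^2}=2k\sin\frac\pi{2k+2}\to\pi,\qquad k\to\infty .$$

(c) Let $A$ be the symmetric tridiagonal $4\times4$ matrix with zero diagonal and off-diagonal entries $\varepsilon,1,1$, where $0<\varepsilon\le1$, and let $b=e_1$. The spectral measure is even because the diagonal vanishes.

The characteristic polynomial is $\lambda^4-(2+\varepsilon^2)\lambda^2+\varepsilon^2$. Hence $\|A\|^2\le3$ and $d=\varepsilon/\|A\|\ge\varepsilon/\sqrt3$. Since $p_1(0)=0$ and $p_2(0)=-\varepsilon$, we have $\rho_{2,2}=1/\varepsilon$ and $\|r_1^{\rm MR}\|=\beta_2=1$. The proposed estimate would give $\varepsilon^{\epsilon-1}\le3^{\epsilon/2}c$, which fails as $\varepsilon\to0$. ☐

For $k=2$, part (a) shows that (1.4) is attained for every value $\beta_m/d>1/\sqrt2$. An improvement of (1.4) in this range must therefore use more steps or additional data, as Theorems 2.2 and 2.3 do. Part (c) raises the threshold $1/2$ in [11, Theorem 3.2] to its final value $1$.

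## 4. Concluding remarks

We close with three comments on the scope of the results.

**REMARK 4.1.** Theorems 2.2 and 2.3 hold, with the same proofs, for bounded self-adjoint operators with a bounded inverse, where $N=\infty$ is allowed. The proofs involve only finitely many Lanczos vectors and bounds for the quadratic forms of $A^2$ and $A(A-sI)$.

**REMARK 4.2.** Two cases are not determined exactly. For odd $k$ with $3\le k<k_*$, the inequalities $\rho_{m,k+1}\le\rho_{m,k}\le\rho_{m,k-1}$ show only that the best step-independent constant in the second estimate (2.7) lies between $C_{k+1}$ and $C_{k-1}$. For two intervals of unequal length, Theorem 2.3 applies after the shorter one is extended away from zero, but we do not claim that the resulting constants are sharp for the original set.

**REMARK 4.3.** Lemma 2.1 relies on the orthogonality of the Lanczos vectors. Our estimates are therefore statements about exact arithmetic. For every-other-step results in computer arithmetic, see [7].
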